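# Learning DNF formulas with terms of similar length: Polynomial-time term decoding by annealing from one example

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning DNF formulas under an arbitrary distribution is one of the oldest problems in learning theory. Under cryptographic assumptions, membership queries do not help for general formulas, which raises the question of when they do. Alman, Nadimpalli, Patel and Servedio showed that $s$-term formulas on $n$ variables whose terms all have the same length are PAC learnable with queries in time $\exp(\log^{O(1)}(ns))$. The true complexity of this class, and its learnability in the exact model, remained open. We learn it exactly in time $\mathrm{poly}(n)\,s^{O(\log s)}$. The exponent is optimal if subexponentially secure signatures exist and learning $\log n$-juntas takes time $n^{\Omega(\log n)}$.

The main step is a polynomial-time decoder. If term lengths differ by at most $\Delta$, it recovers any term up to $O(\Delta+\log s)$ literals from a single, adversarially chosen assignment satisfying that term. This reduces learning such formulas with queries to learning formulas of width $O(\Delta+\log s)$ without them. For an arbitrary DNF, we also recover some term up to $O(\log s)$ literals in polynomial time.

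## 1 Introduction

A basic task in learning theory, posed by Valiant [Val84], is to learn an unknown formula $f=T_1\vee\dots\vee T_s$ in disjunctive normal form over $\{0,1\}^n$. The learner sees examples from an unknown distribution, and may make *membership queries*, which evaluate $f$ at points of its choice. Angluin and Kharitonov [AK95] showed that digital signatures can make these queries useless. Their construction surrounds every example with very short terms, which conceal the long ones.

This leaves room for formulas whose terms have similar lengths. Alman, Nadimpalli, Patel and Servedio [ANPS25a] call a formula an *exact-DNF* if all its terms have the same length, which may be as large as $n$. They PAC learn this class with queries in time $\exp(\log^{O(1)}(ns))$, and they state the belief that learning should also be possible in Angluin's exact model. Their algorithm runs a random walk on the satisfying assignments until it mixes in some term. The walk cannot be told which term to find, so further procedures are needed to escape terms that are already known.

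In this paper, we give a walk that reaches every term satisfied by its starting point $y$. We tilt the satisfying assignments towards $y$ and use simulated tempering to vary the strength of the tilt. If all lengths are equal, a term containing $y$ holds at least a $1/s$ share of the mass at every temperature. This yields a polynomial-time decoder and an exact learner running in time $\mathrm{poly}(n)\,s^{O(\log s)}$.

The analysis faces two obstacles. First, the chain need not mix, since terms can meet in bottlenecks or not at all. We instead bound its output law from above and below. Second, only an inverse-polynomial fraction of the samples need come from the desired term, and guessing enough of these samples takes quasipolynomial time. We avoid the guess by annealing a second time from one sample. The marginals of the second run locate the term, even if most of its samples come from other terms.

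### 1.1 Learning DNF with different kinds of access

**No queries.** Klivans and Servedio [KS04] learn $s$-term DNF in time $2^{O(n^{1/3}\log s\log n)}$. For width $k$, their method takes time $n^{O(\sqrt k\log s)}$.

**Uniform examples.** Under the uniform distribution, Jackson [Jac97] learns DNF with queries in polynomial time. From uniform satisfying assignments, De, Diakonikolas and Servedio [DDS15] construct $n^{O(\log s)}$ candidates that include a term. Chen, Pires, Pitassi and Servedio [CPPS26] use such samples and queries to separate clusters of terms for property testing. In our setting, an example can be a very atypical point of its term.

**Arbitrary examples and queries.** Blum and Rudich [BR95] learn $s$-term DNF in time $\mathrm{poly}(n,2^s)$, which [ANPS25b] improve to $\mathrm{poly}(n)\,2^{\tilde O(\sqrt s)}$. Disjoint DNF is learnable in polynomial time [BBB+00]. The closest work to ours is [ANPS25a]. Besides learning exact-DNF, it finds a list containing some term of an arbitrary DNF in time $(ns)^{O(\log(ns))}$. We strengthen both results.

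**Theoretical tools.** Our sampler is a form of simulated tempering [MP92]. It uses two techniques of Lee and Santana-Gijzen [LS25]: tilting towards a given point whose component keeps significant mass, and proving convergence only on a well-mixing part of the stationary law. Lemma A.1 is a version of their local convergence bounds for walks of geometric length, as in personalized PageRank [ACL06]. Lemma E.1 is the local stationarity argument of Liu, Mohanty, Raghavendra, Rajaraman and Wu [LMR+24]. Learning through large pieces of terms, called stems, goes back to [BR95, ANPS25b]. Moving a counterexample towards a reference point is standard [Ang88, Bsh95]. Our lower bound adds padding to the reduction of [AK95].

### 1.2 Problem statement and assumptions

An *equivalence query* submits a hypothesis $h$. The oracle confirms that $h\equiv f$ or returns an arbitrary point where they differ [Ang88]. The *spread* of a formula is the length of its longest term minus that of its shortest.

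**Problem 1.1.** Given $s\ge2$ and $0\le\Delta\le n$, use membership and equivalence queries to learn a DNF with at most $s$ terms and spread at most $\Delta$.

Exact-DNF is the case $\Delta=0$. The decoder also takes an integer $w\le n$.

**Assumption 1.2.** The formula $f$ has at most $s$ terms, and:

1. (No short terms) Every term has length at least $w-\Delta$.
2. (No long terms) Every term has length at most $w$.

The learners try every $w$, so they do not need to know it.

### 1.3 Organization of paper

Section 2 presents the decoder, and Section 3 states the results and outlines the proofs. Section 4 specifies the sampler and the learner. Appendices A and B analyze the decoder, Appendix C proves the learning theorems, and Appendix D proves the lower bound. Appendix E treats arbitrary formulas.

### 1.4 Notation

A conjunction is a consistent set of literals, and $\mathrm{var}(T)$ is its set of variables. We write $x\models T$ if $x$ satisfies $T$, and $a(x,T)$ for the number of literals of $T$ that $x$ violates. The distance between conjunctions is
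$$d(Q,T)=|Q\setminus T|+|T\setminus Q|.$$
The point $x^{\oplus i}$ is $x$ with bit $i$ flipped. Sums over $U$ range over the terms of $f$.

Let $\mu_{y,q}$ be the law obtained by flipping each bit of $y$ independently with probability $q$. We set
$$\ell=\lceil\log_2s\rceil,\qquad p=\frac{\ell}{4(\Delta+\ell)},\qquad M=4^\ell,\qquad m=1000(\Delta+\ell).$$
Then $p\le1/4$, $p\Delta\le\ell/4$ and $M\le4s^2$. Finally, $\nu_{y,T}$ is $\mu_{y,p}$ conditioned on satisfying $T$. It is a product measure.

## 2 The Annealed Decoder

### 2.1 Tilting and level balance

Fix a satisfying assignment $y$. For levels $j=0,\dots,n$, let $p_j=pj/n$ and
$$\omega(x,j)=\frac{f(x)\,\mu_{y,p_j}(x)}{(1-p_j)^w}.\tag{2.1}$$
The coldest level has one state of positive weight, $o=(y,0)$, and $\omega(o)=1$.

Under Assumption 1.2(1), the weight at level $j$ of the points satisfying a term $U$ is
$$\Big(\frac{p_j}{1-p_j}\Big)^{a(y,U)}(1-p_j)^{|U|-w}\ \le\ 3^{-a(y,U)}\,2^{\ell/2}.\tag{2.2}$$
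Here we used $(1-p)^{-\Delta}\le4^{p\Delta}$. Thus every level has total weight at most $M$. On the other hand, a term of length at most $w$ that $y$ satisfies has weight at least $1$ at every level.

The sampler $\mathrm{Anneal}(y,\eta)$, specified in Section 4, runs a Metropolis chain for $\omega$ from $o$ and returns a point at level $n$. The parameter $\eta$ controls its accuracy.

### 2.2 Main algorithm

**Algorithm 1: $\mathrm{Decode}(y,\delta)$.**

1. Perform $R=\lceil48M\ln(4s/\delta)\rceil$ independent trials, as follows.
   - (a) Draw $x\leftarrow\mathrm{Anneal}(y,1/4)$.
   - (b) Let $\theta_i$ be the probability that $\mathrm{Anneal}(x,1/4)$ differs from $x$ in bit $i$. Compute empirical estimates $\hat\theta_i$ from $O(p^{-2}\log(nM))$ calls. If this exceeds a fixed $\mathrm{poly}(n,s)$ time limit, set the estimates arbitrarily.
   - (c) Record the conjunction that fixes bit $i$ to $x_i$ for every $i$ with $\hat\theta_i<p/4$.
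2. Return each record that is within distance $2m$ of at least $R/(8M)$ of the $R$ records.

## 3 Main Results

**Theorem 3.1 (Decoding).** *Suppose Assumption 1.2(1) holds and $y$ satisfies a term of length at most $w$. With probability at least $1-\delta$, Algorithm 1 halts in time $\mathrm{poly}(n,s,\log(1/\delta))$ and the following hold for $r=3m=O(\Delta+\log s)$.*

1. *Every term of length at most $w$ that $y$ satisfies is within distance $r$ of a returned conjunction.*
2. *If Assumption 1.2(2) also holds, every returned conjunction is within distance $r$ of a term.*

The running time is polynomial for every $\Delta$. The radius is optimal up to a constant factor, by Example 4.2.

**Theorem 3.2 (Learning).** *With probability $1-\delta$, Problem 1.1 can be solved using DNF hypotheses in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot s^{O(\Delta+\log s)}.$$
*The same class is PAC learnable with membership queries under every distribution. For error $\varepsilon$, the time is multiplied by $\mathrm{poly}(1/\varepsilon)$ and the hypothesis has $O(s\log(2/\varepsilon))$ terms.*

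In particular, exact-DNFs with $2^{O(\sqrt{\log n})}$ terms are learnable in polynomial time. For large $\Delta$, the following reduction does better.

**Theorem 3.3 (From spread to width).** *Suppose that $s$-term DNFs of width $9m+1$ on $sn^2+2n$ variables can be learned deterministically in time $t$ from equivalence queries alone. Then Problem 1.1 can be solved with probability $1-\delta$ in time $\mathrm{poly}(n,s,t,\log(1/\delta))$.*

*The analogous reduction holds between PAC learning without and with membership queries. There $t$ refers to error $\varepsilon/4$ and failure probability $\delta/(8s)$, and the time is also polynomial in $1/\varepsilon$.*

An $s$-term DNF of width $k$ is a polynomial threshold function of degree $O(\sqrt k\log s)$ [KS04]. Halfspaces on the Boolean cube are learnable from equivalence queries in polynomial time [MT94]. Hence Problem 1.1 can also be solved in time $(ns)^{O(\sqrt{\Delta+\log s}\,\log s)}$.

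The converse needs a cryptographic assumption.

**Assumption 3.4 (Signatures).** There is a stateless polynomial-time signature scheme with deterministic signing and verification, and a constant $c>0$, with the following property. For large security parameter $\kappa$, circuits of size $2^{\kappa^c}$ with a signing oracle sign a new message with probability at most $2^{-\kappa^c}$.

**Proposition 3.5 (From width to spread).** *Let Assumption 3.4 hold, let $n$ be large, and let $\max(3,\Delta)\le k\le n$. For every $\sigma$ there are $N=\mathrm{poly}(n)$ and $s=(\sigma+\mathrm{poly}(n))2^{k-\Delta}$ with the following property.*

*Suppose $s$-term DNFs of spread at most $\Delta$ on $N$ variables are PAC learnable with membership queries in time $t$, with error and failure probability $0.1$. Then $\sigma$-term DNFs of width $k$ on $n$ variables are PAC learnable from examples alone in time $\mathrm{poly}(n,t)$, with error $0.1$ and failure probability $0.2$.*

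Take $\Delta=0$, $k=\lceil\log_2n\rceil$ and $\sigma=2^k$. A $\mathrm{poly}(n)\,s^{o(\log s)}$ learner for exact-DNF would then learn $\log n$-juntas under every distribution in time $n^{o(\log n)}$. To our knowledge, this is open even for the uniform distribution [MOS04, Val15]. In this conditional sense, Theorem 3.2 determines the complexity of exact-DNF.

Our last result places no condition on the lengths.

**Theorem 3.6 (Arbitrary formulas).** *Given membership queries to any $s$-term DNF and one satisfying assignment, one can compute a single conjunction in time $\mathrm{poly}(n,s)$ that, with probability $0.99$, is within distance $O(\log s)$ of some term.*

Enumerating its neighbors gives a list of size $n^{O(\log s)}$ containing a term.

### 3.1 Proof Overview

1. **Reaching the desired term.** The density of a geometrically stopped walk with respect to $\omega$ is largest at $o$ and has small Dirichlet energy. The copies of a term $T$ satisfied by $y$ form a well-connected ladder containing $o$. The density is therefore close to its maximum on most of that ladder (Lemma A.1).
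2. **Moving to a typical point.** A random point of $T$ violates many literals of each term far from $T$ (Lemma B.1). Step 1(a) finds such a point with probability $1/\mathrm{poly}(s)$.
3. **Rounding the marginals.** A tilt towards this point gives little weight to distant terms. The others agree with $T$ on almost every coordinate, so thresholding makes $O(\Delta+\log s)$ errors (Lemma B.2).
4. **Correcting the errors.** One more sample removes the surplus literals. Each negative counterexample then narrows a missing literal down to $s$ choices (Appendix C).

## 4 Algorithmic Details

### 4.1 The tempering chain

**Definition 4.1.** The *tempering chain at $y$* has as states the pairs $(x,j)$ with $\omega(x,j)>0$. It proposes uniformly one of the $n+2$ moves to $(x^{\oplus i},j)$ or $(x,j\pm1)$. A move from $u$ to $v$ is accepted with probability $\min\{1,\omega(v)/\omega(u)\}$. Levels outside $\{0,\dots,n\}$ have weight zero.

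The chain is reversible for $\omega$, and each step takes at most one membership query.

### 4.2 A motivating example

The next example shows why the decoder must be approximate.

**Example 4.2.** Let $K\subseteq[n]$ be a random set of size $k\le\sqrt n$. The disjunction of all $2^k$ full conjunctions on $K$ has $s=2^k$ and $\Delta=0$. The disjunction of $\bigwedge_{i\in K}x_i$ with the empty term has $s=2$ and $\Delta=k$.

Both formulas are identically $1$, so queries and the example $y=1^n$ reveal nothing about $K$. There are at least $n^{k/2}$ choices of $K$, while a ball of radius $k/4$ holds at most $(2n+1)^{k/4}$ conjunctions. Decoding $\bigwedge_{i\in K}x_i$ to radius $k/4$ with constant probability therefore requires a list of size $n^{\Omega(k)}$. For the first formula, the same count applies to decoding any one of its terms.

### 4.3 Algorithm components

**Algorithm 2: $\mathrm{Anneal}(y,\eta)$.**

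1. Set $\gamma=\eta^2/(8(n+2)^4M)$. Draw $\tau\ge0$ with $\Pr[\tau=k]=\gamma(1-\gamma)^k$.
2. Run the tempering chain at $y$ for $\tau$ steps from $o$.
3. If the final state is $(x,n)$, return $x$. Otherwise start again.

The learner keeps a pool of triples $(S,y,b)$. Here $S$ is a conjunction, $y\models S$ is a positive example, and $b$ is the number of literals that may still be added. Lemma C.1 supplies the initial conjunctions $\mathcal S(y)$ and a budget $b_0=O(\Delta+\log s)$.

**Algorithm 3: Learn.** Start with an empty pool. Repeatedly submit the disjunction of its conjunctions as an equivalence query.

1. On a positive counterexample $y$, add $(S,y,b_0)$ for every $S\in\mathcal S(y)$.
2. On a negative counterexample $z$, remove a triple $(S,y,b)$ with $z\models S$. Then:
   - (a) While some $i$ has $z_i\ne y_i$ and $f(z^{\oplus i})=0$, replace $z$ by $z^{\oplus i}$.
   - (b) If $b\ge1$, add $(S_i,y,b-1)$ for each $i$ with $z_i\ne y_i$. Here $S_i$ extends $S$ by fixing bit $i$ to $y_i$.

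## 5 Conclusion and Further Work

When term lengths differ by at most $\Delta$, queries reveal all but $O(\Delta+\log s)$ literals of a term in polynomial time. What remains is the problem of learning narrow DNF without queries. We have not tried to optimize constants or polynomial factors.

**Limitations.** The optimality of Theorem 3.2 for exact-DNF is conditional. Theorem 3.6 does not control which term is found, so it does not give a learner for general DNF. It would be useful to identify conditions weaker than small spread under which every term can still be reached.

## A Local Convergence of the Tempering Chain

Assumption 1.2(1) is in force in Appendices A and B.

**Lemma A.1.** *Let $0<\eta\le1/2$, and let $T$ be any term with $y\models T$ and $|T|\le w$. The output law $\lambda$ of $\mathrm{Anneal}(y,\eta)$ satisfies, for every $A\subseteq\{0,1\}^n$,*
$$\frac{\nu_{y,T}(A)-\eta}{M}\ \le\ \lambda(A)\ \le\ 2^{1+\ell/2}\sum_U3^{-a(y,U)}\,\nu_{y,U}(A).\tag{A.1}$$
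*Except with probability $\delta$, the sampler halts in time $\mathrm{poly}(n,s,1/\eta,\log(1/\delta))$.*

*Proof.* Let $P$ be the transition matrix, and let $g(u)\omega(u)$ be the probability that one run ends at $u$. Reversibility and $\omega(o)=1$ give
$$g=\gamma\mathbf 1_o+(1-\gamma)Pg.\tag{A.2}$$
For $u\ne o$, this implies $g(u)\le(1-\gamma)\max g$. Hence $g$ is maximized at $o$, and $h=g/g(o)$ takes values in $[0,1]$. The total weight is at most $(n+1)M$, so
$$g(o)\ge\frac1{(n+1)M}.$$

Consider the Dirichlet form, written as a sum over unordered pairs of adjacent states:
$$\mathcal E=\langle h,(I-P)h\rangle_\omega=\frac1{n+2}\sum_{\{u,v\}}\min\{\omega(u),\omega(v)\}\,(h(u)-h(v))^2.$$
By (A.2), $(1-\gamma)(I-P)h=\gamma(\mathbf 1_o/g(o)-h)$. Taking the inner product with $h$ yields
$$\mathcal E\le\frac{\gamma}{(1-\gamma)g(o)}\le2\gamma(n+1)M.\tag{A.3}$$

Let $\nu_j$ be $\mu_{y,p_j}$ conditioned on $T$. For $x\models T$,
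$$\omega(x,j)=(1-p_j)^{|T|-w}\nu_j(x)\ge\nu_j(x).$$
Write $h_j=h(\cdot,j)$ and $\bar h_j=\mathbb E_{\nu_j}h_j$. Omitting summands of weight zero, define
$$A_j=\sum_{\{x,x'\}\text{ adjacent}}\min\{\nu_j(x),\nu_j(x')\}\,(h_j(x)-h_j(x'))^2,$$
$$B_j=\sum_x\min\{\nu_j(x),\nu_{j+1}(x)\}\,(h_j(x)-h_{j+1}(x))^2.$$
These sums involve disjoint sets of edges, so $\sum_jA_j+\sum_jB_j\le(n+2)\mathcal E$.

Since $\nu_j$ is a product measure, the Efron–Stein inequality gives $\mathrm{Var}_{\nu_j}(h_j)\le A_j$. Indeed, it assigns an edge with endpoint masses $\alpha,\beta$ the weight $\alpha\beta/(\alpha+\beta)\le\min\{\alpha,\beta\}$.

Coupling coordinates gives $\mathrm{TV}(\nu_j,\nu_{j+1})\le p\le1/4$. Thus the measure $\min\{\nu_j,\nu_{j+1}\}$ has mass at least $3/4$. Integrate against it the inequality
$$(\bar h_j-\bar h_{j+1})^2\le3\big[(\bar h_j-h_j)^2+(h_j-h_{j+1})^2+(h_{j+1}-\bar h_{j+1})^2\big].$$
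The result is
$$(\bar h_j-\bar h_{j+1})^2\le4(A_j+B_j+A_{j+1})\le4(n+2)\mathcal E.$$
As $\bar h_0=1$, summing over levels and using (A.3) gives
$$1-\bar h_n\le n\sqrt{8(n+2)(n+1)M\gamma}\le\eta.$$

Now $\lambda(x)=\omega(x,n)h_n(x)/Z$, where $Z=\sum_x\omega(x,n)h_n(x)$ lies in $[1-\eta,M]$. For the lower bound in (A.1),
$$M\lambda(A)\ge\mathbb E_{\nu_n}[h_n\mathbf 1_A]\ge\nu_n(A)-\mathbb E_{\nu_n}[1-h_n]\ge\nu_n(A)-\eta.$$
For the upper bound, use $\lambda\le2\omega(\cdot,n)$, bound $f$ by the sum of its terms, and apply (2.2).

Finally, a run returns a point with probability $g(o)Z\ge1/(2(n+1)M)$. The number of runs and the length of each run are geometric with polynomial means. Their tail bounds give the stated time. ∎

## B Decoding from Marginals

Define
$$\Gamma(x,T)=\sum_U2^{-a(x,U)}\,e^{p|U\setminus T|/2}.$$
We call $x$ *typical for $T$* if $x\models T$ and $\Gamma(x,T)\le2^{11\ell}$.

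**Lemma B.1.** *For every $y\in\{0,1\}^n$ and every term $T$, a point $x\sim\nu_{y,T}$ is typical for $T$ with probability at least $1-1/(64M^2)$.*

*Proof.* The literals of $U\setminus T$ are violated independently, each with probability $p$, $1-p$ or $1$. Hence
$$\mathbb E\,2^{-a(x,U)}\le(1-p/2)^{|U\setminus T|}\le e^{-p|U\setminus T|/2}.$$
It follows that $\mathbb E\,\Gamma(x,T)\le s\le2^\ell$. By Markov's inequality, the failure probability is at most $2^{-10\ell}\le1/(64M^2)$. ∎

**Lemma B.2.** *Suppose $|T|\le w$, the point $x$ in step 1(a) is typical for $T$, and $|\hat\theta_i-\theta_i|\le p/8$ for every $i$. Then the record $Q$ satisfies $d(Q,T)\le m$.*

*Proof.* Let $\lambda$ be the law of $\mathrm{Anneal}(x,1/4)$. For $I\subseteq[n]$, let $F_I$ count the coordinates in $I$ where a point differs from $x$. Put
$$V=\mathrm{var}(T),\qquad B=\{i\notin V:\theta_i\le p/2\}.$$
Both $Q$ and $T$ are satisfied by $x$. Thus each literal of $T\setminus Q$ has its variable in $V$ and has $\theta_i\ge p/8$. Each literal of $Q\setminus T$ has its variable in $B$.

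*Missing literals.* Under $\nu_{x,U}$, exactly $a(x,U)$ coordinates of $\mathrm{var}(U)$ differ from $x$. Coordinates outside $\mathrm{var}(U)$ differ independently with probability $p$. The number of the latter in $V$ is at most
$$|T\setminus U|=|T|-|U|+|U\setminus T|\le\Delta+|U\setminus T|.$$
Therefore
$$\mathbb E_{\nu_{x,U}}(3/2)^{F_V}\le(3/2)^{a(x,U)}\,e^{p(\Delta+|U\setminus T|)/2}.$$
The upper bound in (A.1), applied at $x$, gives
$$\mathbb E_\lambda(3/2)^{F_V}\le2^{1+\ell/2}e^{\ell/8}\,\Gamma(x,T)\le2^{13\ell}.$$
By Jensen's inequality, $\sum_{i\in V}\theta_i\le13\ell/\log_2(3/2)\le23\ell$. Hence $|T\setminus Q|\le184\ell/p$.

*Surplus literals.* At most $|U\setminus T|$ coordinates of $B$ lie in $\mathrm{var}(U)$. Therefore
$$\mathbb E_{\nu_{x,U}}2^{-F_B}\le e^{-p(|B|-|U\setminus T|)/2}.$$
Jensen's inequality and (A.1) now give
$$2^{-p|B|/2}\le\mathbb E_\lambda2^{-F_B}\le2^{1+\ell/2}\,\Gamma(x,T)\,e^{-p|B|/2}\le2^{13\ell}e^{-p|B|/2}.$$
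So $p|B|\le26\ell/(\log_2e-1)\le59\ell$.

Altogether, $d(Q,T)\le243\ell/p=972(\Delta+\ell)\le m$. ∎

*Proof of Theorem 3.1.* By Hoeffding's inequality and Lemma A.1, we can choose the number of calls and the time limit in step 1(b) to ensure the following. Whenever $x$ satisfies a term of length at most $w$, all estimates are within $p/8$ except with probability $1/(32M)$.

Let $y\models T$ and $|T|\le w$. By Lemma B.1 and the lower bound in (A.1), step 1(a) returns a point typical for $T$ with probability at least $1/(2M)$. By Lemma B.2, each record is within $m$ of $T$ with probability at least $1/(4M)$. A Chernoff bound gives at least $R/(8M)$ such records, except with probability $e^{-R/(32M)}$. These records are pairwise within $2m$, so they are all returned. This proves part 1.

Now suppose all terms have length at most $w$. By Lemma B.1 and the upper bound in (A.1), the probability that $x$ is typical for no term is at most
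$$2^{1+\ell/2}s\cdot\frac1{64M^2}\le\frac1{32M}.$$
A record is therefore farther than $m$ from every term with probability at most $1/(16M)$. Except with probability $e^{-R/(48M)}$, there are fewer than $R/(8M)$ such records. Every returned conjunction is then within $2m$ of a record that is within $m$ of a term. This proves part 2.

The failure probabilities, summed over all terms, total at most $\delta/2$. Since $1/p=O(n)$, Lemma A.1 gives the time bound except with probability $\delta/2$. ∎

## C Proofs of the Learning Theorems

We analyze the algorithms when $w$ is the maximum term length. To remove this knowledge, run every $w\in\{0,\dots,n\}$ with the corresponding time limit. The equivalence oracle identifies a successful run. In the PAC model, a validation sample does so. Randomized subroutines are called with failure probabilities small enough for a union bound, at polylogarithmic cost.

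### C.1 Completing stems

**Lemma C.1.** *Let Assumption 1.2 hold, let $f(y)=1$, and put $b_0=3000(2\Delta+\ell)$. In time $\mathrm{poly}(n,2^\Delta s,\log(1/\delta))$, one can compute a set $\mathcal S(y)$ of conjunctions satisfied by $y$ with the following property. With probability $1-\delta$, every term $T$ satisfied by $y$ has some $S\in\mathcal S(y)$ with $S\subseteq T$ and $|T\setminus S|\le b_0$.*

*Proof.* Use $2^\Delta s$ as the bound on the number of terms. The parameters of Section 1.4 then satisfy $p\ge1/8$ and $M=4^{\Delta+\ell}$, and the radius in Theorem 3.1 is $b_0$.

Run Algorithm 1, and suppose it returns $Q$ within distance $b_0$ of $T$. Let $A$ be the set of points that satisfy $T$ and violate every literal of $Q\setminus T$. Then $\nu_{y,T}(A)\ge8^{-b_0}$. For $\eta=8^{-b_0}/2$, Lemma A.1 shows that $\mathrm{Anneal}(y,\eta)$ lands in $A$ with probability at least $\eta/M$. For $x\in A$, the literals of $Q$ satisfied by $x$ form exactly $Q\cap T$.

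Draw $O((M/\eta)\log(s/\delta))$ points from this sampler. For every drawn $x$ and returned $Q$, form the conjunction of the literals of $Q$ satisfied by $x$. Keep it if $y$ satisfies it. With the required probability, the resulting set contains $Q\cap T$ for each $T$. ∎

*Proof of Theorem 3.2.* Call $(S,y,b)$ a *witness* for a term $T$ if $S\subseteq T$, $y\models T$ and $|T\setminus S|\le b$. By Lemma C.1, step 1 of Algorithm 3 creates a witness for each term satisfied by $y$.

Consider step 2, and let $z$ be the point at the end of step 2(a). We still have $f(z)=0$. We also have $z\models S$, because bits were only changed to agree with $y$. Let $D=\{i:z_i\ne y_i\}$.

For every $i\in D$, some term is satisfied by $z^{\oplus i}$. The point $z$ violates that term at coordinate $i$ alone. Distinct coordinates therefore give distinct terms, and $|D|\le s$.

Suppose the removed triple was a witness for $T$. The point $z$ violates some literal of $T$. This literal is not in $S$, so $b\ge1$. It is satisfied by $y$, so its variable is in $D$. One of the new triples is therefore a witness for $T$. Thus a term that has a witness keeps one.

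A positive counterexample satisfies no term that already has a witness, so there are at most $s$ positive counterexamples. Each initial triple generates at most $(s+1)^{b_0}$ triples, including itself. Each negative counterexample removes one triple. The algorithm therefore halts in the stated time, and it halts only when its hypothesis equals $f$.

For PAC learning, draw a sample and apply step 1 to every positive example. Apply step 2 until no conjunction in the pool accepts a negative example. At most $s$ witnesses cover all the positive examples. Greedy set cover thus finds $J=\lceil s\ln(4/\varepsilon)\rceil$ conjunctions whose disjunction has empirical error at most $\varepsilon/4$. There are at most $(3^n+1)^J$ such hypotheses. A sample of size $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$ therefore ensures true error at most $\varepsilon/2$, leaving $\varepsilon/2$ for validation over $w$. ∎

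### C.2 Reducing the width

*Proof of Theorem 3.3.* Maintain a set $\mathcal Q$ of conjunctions, initially empty. To *process* a positive example, run Algorithm 1 on it. Insert each returned conjunction that is farther than $2r$ from all current members, where $r=3m$.

By Theorem 3.1(2), every member is within $r$ of a term. No two members can be within $r$ of the same term, so $|\mathcal Q|\le s$. By Theorem 3.1(1), after $y$ is processed, every term it satisfies is within $3r$ of a member.

Define a Boolean feature map $\Phi$ as follows. It contains the $2n$ literals. For each $Q\in\mathcal Q$ and each interval $I\subseteq[n]$, it also contains the conjunction of the literals of $Q$ with variables in $I$. Pad with constants to obtain $sn^2+2n$ features.

Suppose $d(Q,T)\le3r$. Deleting the variables of $Q\setminus T$ splits $[n]$ into at most $|Q\setminus T|+1$ intervals. The corresponding features have conjunction $Q\cap T$. Adding the literals of $T\setminus Q$ expresses $T$ with at most $3r+1=9m+1$ features. Let $G$ be the DNF in the features that represents all terms within $3r$ of $\mathcal Q$. Then $G\circ\Phi\le f$.

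*Exact model.* Run the assumed learner, submitting $H\circ\Phi$ when it proposes $H$. Process every positive counterexample, and restart the learner whenever $\mathcal Q$ grows. Otherwise, pass on the counterexample $x$ as $\Phi(x)$.

Every point passed on satisfies $G(\Phi(x))=f(x)$. For negative points this follows from $G\circ\Phi\le f$. For positive points it holds because processing left $\mathcal Q$ unchanged. The learner thus sees valid counterexamples for the fixed target $G$. Within $t$ of its steps, either $\mathcal Q$ grows or the oracle accepts. There are at most $s+1$ phases.

*PAC model.* In each phase, draw a fresh sample of size $t+O(\varepsilon^{-1}\log(s/\delta))$ and process its positive examples. If $\mathcal Q$ grows, begin a new phase. Otherwise all labels agree with $G\circ\Phi$, and we run the learner on the sample.

In each phase, $G$ is fixed before the sample is drawn. Except with probability $\delta/(8s)$, the learner would attain error $\varepsilon/4$ on this sample labeled by $G\circ\Phi$. If $f$ and $G\circ\Phi$ differ on mass greater than $\varepsilon/4$, then except with probability $\delta/(8s)$ the sample contains a point where they differ, and $\mathcal Q$ grows. A union bound over the phases shows that the final hypothesis has error at most $\varepsilon/2$. ∎

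## D The Lower Bound

*Proof of Proposition 3.5.* If $t>2^n$, memorizing $O(2^n)$ examples suffices. Otherwise, generate signature keys with $\kappa=\lceil n^{2/c}\rceil$.

Let $\mathrm{Valid}(x,\xi,u)$ assert that $u$ lists the wire values of an accepting verification of the signature $\xi$ on the message $x$. This is a CNF of width $3$ and size $\mathrm{poly}(n)$. For the unknown width-$k$ target $G$, define
$$f(x,\xi,u)=\neg\mathrm{Valid}(x,\xi,u)\ \vee\ G(x).$$
Split each term shorter than $k-\Delta$ on additional variables until its length is $k-\Delta$. This leaves the function unchanged. The resulting formula has spread at most $\Delta$ and at most $(\sigma+\mathrm{poly}(n))2^{k-\Delta}$ terms.

Run the assumed learner on $f$. Convert each example $x$ by attaching its signature and wire values, which preserves its label. Answer a membership query with $1$ if it is invalid. If it is valid and its message is an example already supplied, answer with that example's label. Abort in the remaining case.

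The simulation is exact until an abort, and an abort exhibits a signature on a new message. After fixing the labeled examples by averaging, the simulation is a circuit of size $2^{O(n)}$ with a signing oracle. By Assumption 3.4, it aborts with probability $o(1)$. Composing the learner's hypothesis with the conversion map gives the required hypothesis for $G$. ∎

## E Arbitrary Formulas

Let $\mu$ be a product measure with marginals in $[1/4,3/4]$, and let $\pi$ be $\mu$ conditioned on $f=1$. Let $H_i$ be the kernel that resamples bit $i$ from $\pi$ given the other bits. Define $\mathrm{Walk}(\mu,y,N)$ to start at $y$ and apply $P=\frac1n\sum_iH_i$ a uniformly random number of times in $\{0,\dots,N-1\}$. Each step takes one query.

**Lemma E.1 (Local stationarity, after [LMR+24]).** *If $f(y)=1$, the law $\rho$ of $\mathrm{Walk}(\mu,y,N)$ satisfies*
$$\sum_i\|\rho-\rho H_i\|_1\le\sqrt{3n^3/N}.$$

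*Proof.* Let $\rho_t$ be the law after $t$ steps. The chain rule gives
$$\mathrm{KL}(\rho_t\|\pi)=\mathrm{KL}(\rho_t\|\rho_tH_i)+\mathrm{KL}(\rho_tH_i\|\pi).$$
By convexity and Pinsker's inequality,
$$\mathrm{KL}(\rho_t\|\pi)-\mathrm{KL}(\rho_{t+1}\|\pi)\ge\frac1{2n}\sum_i\|\rho_t-\rho_tH_i\|_1^2.$$
Sum over $t<N$ and use $\mathrm{KL}(\rho_0\|\pi)\le n\ln4$. Cauchy–Schwarz and the triangle inequality finish the proof. ∎

*Proof of Theorem 3.6.* Set $N=3n^3$ and $\zeta=1/(2n(s+N))$. The algorithm is as follows.

1. Draw $u\leftarrow\mathrm{Walk}(\mathrm{Unif},y,N/\zeta^2)$, and then draw $x\sim\mu_{u,1/4}$.
2. Let $\lambda$ be the law of $\mathrm{Walk}(\mu_{x,1/4},u,N)$. Estimate the probability of every literal under $\lambda$ to within $1/16$, with failure probability $0.005$.
3. Return the set $Q$ of literals with empirical probability at least $7/8$.

Assign to every satisfying assignment $z$ a term $T(z)$ that it satisfies. Given $(u,x)$, let $v\sim\lambda$. We first show that $\mathbb E\,d(T(u),T(v))=O(\log s)$.

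*Comparing terms through likelihoods.* Let $\varphi_T$ be the law of a uniform point of $T$ after flipping each bit with probability $1/4$. The sum $\sum_x\sqrt{\varphi_T(x)\varphi_U(x)}$ factors over coordinates. A variable appearing in just one term contributes $(1+\sqrt3)/\sqrt8\le e^{-1/30}$. A variable appearing with opposite signs contributes $\sqrt3/2\le e^{-2/30}$. All other factors are $1$. Hence
$$L(x,T)=\ln\sum_U\sqrt{\frac{\varphi_U(x)}{\varphi_T(x)}}\;e^{d(T,U)/30}$$
satisfies $L\ge0$ and $\mathbb E_{x\sim\varphi_T}e^{L(x,T)}\le s$.

Keeping one summand in each sum gives $L(x,T)+L(x,U)\ge d(T,U)/15$. Since distances are at most $2n$, the truncation $K=\min\{15L,2n\}$ satisfies
$$d(T,U)\le K(x,T)+K(x,U).\tag{E.1}$$

*The first walk.* Let $\rho$ be the law of $u$. For the uniform measure, Lemma E.1 says
$$\sum_{\{z,z'\}}|\rho(z)-\rho(z')|\le\zeta,\tag{E.2}$$
where the sum is over adjacent satisfying assignments.

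On the subcube of a term $T$, averaging over a free coordinate is an $L^1$ contraction. Averaging over these coordinates in turn and using (E.2) shows that $\rho$, restricted to $T$, is within $\zeta$ in $L^1$ of its mean. That mean is at most $2^{|T|-n}$. After discarding mass at most $s\zeta$, we may therefore assume $\rho(z)\le2^{|T(z)|-n}$ for every $z$.

Against the remaining measure, the integral of $e^{L(x,T(u))}$ is at most $\sum_T\mathbb E_{\varphi_T}e^{L(x,T)}\le s^2$. Using $L\le2\ln s+e^L/s^2$, we obtain
$$\mathbb E\,K(x,T(u))\le15(2\ln s+1)+2ns\zeta.\tag{E.3}$$

*The second walk.* The joint law of $(u,x)$ is $J(u,x)=\rho(u)\mu_{x,1/4}(u)$. Consider one step of the second walk, with $x$ held fixed. Its flow from $z$ to an adjacent satisfying assignment $z'$ is $\rho(z)c_x(z,z')$, where
$$c_x(z,z')=\frac1n\cdot\frac{\mu_{x,1/4}(z)\,\mu_{x,1/4}(z')}{\mu_{x,1/4}(z)+\mu_{x,1/4}(z')}.$$
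This coefficient is symmetric, and $\sum_xc_x(z,z')\le1$. By (E.2), one step changes $J$ by at most $\zeta$ in total variation. By contraction, the law of $(v,x)$ is within $N\zeta$ of $J$. Hence
$$\mathbb E\,K(x,T(v))\le\mathbb E\,K(x,T(u))+2nN\zeta.$$
Together with (E.1) and (E.3), this gives
$$\mathbb E\,d(T(u),T(v))\le60\ln s+32.\tag{E.4}$$

*Rounding.* Fix $(u,x)$, write $T=T(u)$, and suppose the estimates are accurate. Let $\beta_i=\Pr_{v\sim\lambda}[f(v^{\oplus i})=0]$. This event requires $i\in\mathrm{var}(T(v))$, so
$$\sum_{i\notin\mathrm{var}(T)}\beta_i\le\mathbb E_\lambda|T(v)\setminus T|.$$
Let $H_i$ now refer to the second walk. Under $\lambda H_i$, either literal on variable $i$ has probability at most $3/4+\beta_i$. A literal of $Q$ has $\lambda$-probability at least $13/16$, so its variable satisfies
$$\beta_i+\|\lambda-\lambda H_i\|_1\ge1/16.$$
Lemma E.1 gives $\sum_i\|\lambda-\lambda H_i\|_1\le1$. Thus $Q$ has at most $16+16\,\mathbb E_\lambda|T(v)\setminus T|$ literals on variables outside $\mathrm{var}(T)$.

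Each literal of $T\setminus Q$ is violated with $\lambda$-probability at least $1/16$, and $v$ violates at most $|T\setminus T(v)|$ literals of $T$. Hence $|T\setminus Q|\le16\,\mathbb E_\lambda|T\setminus T(v)|$. Each of these variables contributes at most $2$ to $d(Q,T)$. Altogether,
$$d(Q,T(u))\le16+32\,\mathbb E_\lambda\,d(T(u),T(v)).$$
By (E.4) and Markov's inequality, the right side is $O(\log s)$ except with probability $0.005$ over $(u,x)$. Adding the probability of inaccurate estimates completes the proof. ∎
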